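# How many bootstrap replicates does a depth-trimmed convex hull need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For inference with the least sum of squares of trimmed residuals (LST) estimator, Zuo (2022) proposed to draw $m$ bootstrap replicates, discard the least deep fraction $\gamma$, and report the convex hull of the rest. We determine the large-sample coverage of this region for every estimator that is asymptotically normal and consistently bootstrapped, letting the dimension $p$ grow after the sample size. With projection depth, the coverage is $\Phi\big(\Phi^{-1}(1-\gamma)-\sqrt{p/2}\,m^{-2/p}\big)+o(1)$ uniformly in $m$, so $p^{p/4+o(p)}$ replicates are needed. With halfspace depth and random tie-breaking, the coverage is not monotone in $m$. It reaches $1-\gamma$ at a critical value $m_*=e^{p/2+O(\sqrt p)}$, falls to zero when $m$ grows by a further factor $1+O(1/p)$, and recovers only at $p^{p/4+o(p)}$. Under normal errors, a finite-sample bound shows that no regression equivariant hull of $m$ points, whatever the estimator, can asymptotically beat the first formula while fitting in a translate of the least squares confidence ellipsoid.

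**Key words and phrases:** bootstrap confidence region, depth trimming, random polytope, robust regression.

**Running title:** Coverage of depth-trimmed bootstrap hulls

## 1 Introduction

Suppose that $n$ observations are drawn from the linear model
$$y=(1,\mathbf x')\beta_0+e,\qquad \beta_0\in\mathbb R^p .$$
Under normal errors, the least squares (LS) estimator $\hat\beta_{ls}$ comes with an exact confidence ellipsoid, but one outlier can ruin it. Robust alternatives include least trimmed squares (Rousseeuw (1984)) and the LST (Zuo and Zuo (2023)). The LST drops the residuals that lie more than $\alpha$ median absolute deviations (MADs) from their median, and minimizes the sum of the remaining squares. The sampling distributions of such estimators are hard to obtain, which makes resampling attractive.

Section 4 of Zuo (2022) (Z22) recommends the following $100(1-\gamma)\%$ confidence region. Compute $m$ bootstrap replicates of the estimator, with $m=10^4$ suggested. Rank them by halfspace or projection depth, discard the $\lfloor\gamma m\rfloor$ least deep, and take the convex hull of the others. We call this region the *trimmed hull*.

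We ask how well it can perform in the most favorable case, in which the estimator is asymptotically normal and the bootstrap is consistent (condition (A) of Section 2).

**Example 1.1** Take $m=10^4$ and $p=30$, a dimension used in the LST simulations of Zuo and Zuo (2025). Under (A), Theorems 2.1 and 2.2 below show that the coverage as $n\to\infty$ is less than $3.3\%$, whatever the depth and the nominal level. For $p=40$ it is less than $0.1\%$. ■

One would expect more replicates to repair this steadily. They do not. Write $\Phi$ for the standard normal distribution function, put $z=\Phi^{-1}(1-\gamma)$, and define
$$G_0(m)=\Phi\Big(\frac{2\log m-p}{\sqrt{2p}}\Big),\qquad G(m)=\Phi\Big(z-\sqrt{p/2}\;m^{-2/p}\Big).\tag{1}$$
Under (A), with $n\to\infty$ first and $p\to\infty$ afterwards, we obtain the following coverages up to a uniform $o(1)$. Ties are broken at random, and $m_*$ is a critical value with $G_0(m_*)\to1-\gamma$.

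| | $m\le(1-1/p)m_*$ | $m\ge(1+1/p)m_*$ |
|---|---|---|
| no trimming | $G_0(m)$ | $G_0(m)$ |
| projection depth | $G(m)$ | $G(m)$ |
| halfspace depth | $G_0(m)$ | $G(m)$ |

The function $G(m)$ tends to zero for every $m\le e^{Cp}$ with $C$ fixed. Trimming by projection depth therefore turns an exponential requirement into a super-exponential one. With halfspace depth, **an arbitrarily small relative increase in the number of replicates can take the coverage from its nominal level to zero.**

Depth-trimmed bootstrap regions go back to Yeh and Singh (1997), and their second-order accuracy was studied by Wei and Lee (2012). That theory concerns growing $n$ in fixed dimension. Lam and Liu (2022) obtain valid intervals in high-dimensional models from very few replicates, without using hulls. Kuchibhotla, Balakrishnan and Wasserman (2021) use hulls of independent estimates, which are centered at the parameter and so do not meet the present difficulty.

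The closest mathematical work concerns thresholds for hulls of *independent* points. See Dyer, Füredi and McDiarmid (1992), Pivovarov (2007), and Brazitikos, Giannopoulos and Pafis (2024). The first row of the table follows by their method, and we claim no novelty for it. Bonnet, Kabluchko and Turchi (2021) found a transition profile for uniform and beta points in a ball, of which $G$ is an analogue. Here the points are selected by their own sample depth and are dependent, and the coverage need not increase with $m$. To our knowledge, the last two rows of the table are new.

Section 2 defines the region and collects preliminary facts. Section 3 proves the coverage formulas. Section 4 gives a finite-sample bound that does not need (A), and a remedy. Section 5 concludes.

## 2 The trimmed hull and its preliminary properties

### 2.1 Depth trimming and the limiting coverage

Fix $\gamma\in(0,1)$. For points $v_1,\dots,v_m\in\mathbb R^p$ with $m\ge2p$, the halfspace depth (Tukey (1975)) and the projection depth (Zuo (2003)) of $x$ are
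$$\mathrm{HD}(x)=\min_{|u|=1}\#\{j:u'v_j\ge u'x\},\qquad \mathrm{PD}(x)=\frac1{1+O(x)},$$
where
$$O(x)=\sup_{|u|=1}\frac{|u'x-\mathrm{Med}_j(u'v_j)|}{\mathrm{MAD}_j(u'v_j)}.$$
Here $0/0=0$ and $a/0=\infty$ for $a>0$. The $\lfloor\gamma m\rfloor$ least deep points are *trimmed*, and the others are *retained*. Among equally deep points, those with larger indices are trimmed first. For exchangeable points this is the same as breaking ties at random.

Let $\hat\beta$ be an estimator and $\hat\beta^*$ a bootstrap replicate of it. The replicates are independent given the data.

**(A)** For fixed $p$ and some nonsingular $\Sigma$, we have $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\Sigma)$, and the conditional law of $\sqrt n(\hat\beta^*-\hat\beta)$ converges weakly to $\mathcal N(0,\Sigma)$ in probability.

Let $Z_0,Z_1,\dots$ be independent with law $\mu=\mathcal N(0,I_p)$. Let $K_m$ be the convex hull of $Z_1,\dots,Z_m$, and let $T_m$ be their trimmed hull. Put $\Pi_0(m)=P(Z_0\in K_m)$. Write $\Pi_H(m)$ and $\Pi_P(m)$ for $P(Z_0\in T_m)$ under halfspace and projection depth, respectively.

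**Theorem 2.1** Assume (A), and fix $p$ and $m$. As $n\to\infty$, the probability that the bootstrap hull contains $\beta_0$ tends to $\Pi_0(m)$ without trimming, and to $\Pi_H(m)$ or $\Pi_P(m)$ with trimming.

**Proof:** By (A), conditional independence and the symmetry of the normal law,
$$\sqrt n\,\Sigma^{-1/2}\big(\beta_0-\hat\beta,\ \hat\beta_1^*-\hat\beta,\ \dots,\ \hat\beta_m^*-\hat\beta\big)\xrightarrow{d}(Z_0,\dots,Z_m).$$
The coverage event is unchanged when one nonsingular affine map is applied to all $m+1$ points. It is defined by polynomial inequalities and quantifiers, so it is semialgebraic by the Tarski–Seidenberg theorem. Its boundary therefore has Lebesgue measure zero, and the portmanteau theorem applies. ■

**Remark 2.1** Condition (A) holds for LS under finite fourth moments and a nonsingular design moment matrix (Freedman (1981)). Z22 asserts its first half for the LST. We neither use nor confirm that assertion. Indeed, the covariance in Theorem 4.1 of Z22 is about $0.285\,\sigma^2I$ at $\alpha=1$, against $\sigma^2I$ for LS. This is impossible for a regression equivariant estimator under normal errors, since such an estimator equals LS plus an independent term. Section 4 treats the LST without (A). ■

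### 2.2 Uniform deviations, the untrimmed hull, and polytopes in a ball

From now on, limits are taken as $p\to\infty$, and "whp" means with probability tending to one. Statements that are uniform in $m$ are proved along an arbitrary sequence $m=m(p)$, passing to subsequences when convenient. The letters $c,c'$ denote positive constants that may depend on $\gamma$.

Let $B(\rho)$ be the closed ball of radius $\rho$ about the origin, let $\bar\Phi=1-\Phi$, and let $F$ be the $\chi^2_p$ distribution function. We use the standard facts
$$\sup_t\big|F(p+t\sqrt{2p})-\Phi(t)\big|\to0,\qquad 1-F(1.01p)\le e^{-cp},\qquad 1-F(9p)\le e^{-2p}.\tag{2}$$
We also use $\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$, and $\bar\Phi(s)\asymp s^{-1}e^{-s^2/2}$ for $s\ge1$. Finally,
$$x\in\mathrm{conv}\{v_j\}\quad\Longrightarrow\quad v_j'x\ge|x|^2\ \text{ for some } j.\tag{3}$$

**Uniform deviations** Let $\mu_m$ be the empirical measure of $Z_1,\dots,Z_m$.

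**Lemma 2.1** There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge2p\ge4$, let $\kappa=C_0\,p\log m/m$, and let $B$ be a fixed centered ball or $\mathbb R^p$. With probability at least $1-m^{-p}$, both statements below hold.

(i) $|\mu_m(A)-\mu(A)|\le\sqrt{\kappa\mu(A)}+\kappa$ for all $A=H\cap B$ with $H$ a closed halfspace.

(ii) If $s>0$ and $\mu(\{x_1\ge s\}\cap B)\ge8\kappa$, then the hull of the $Z_j$ lying in $B$ contains $B(s)$, even after any one of them is deleted.

**Proof:** Part (i) is the Vapnik–Chervonenkis relative deviation inequality (Theorem 5.1 of Boucheron, Bousquet and Lugosi (2005)) for a class of VC dimension at most $p+1$. In (ii), part (i) and rotation invariance show that each set $\{u'x\ge s\}\cap B$ with $|u|=1$ has $\mu_m$-measure at least $4\kappa\ge2/m$. So after one deletion, the support function of the hull is still at least $s$ in every direction. ■

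**The untrimmed hull**

**Theorem 2.2**

(i) For $p\ge3$ and all $m$, $\ \Pi_0(m)\le m\,2^{-p/2}/\sqrt{\pi(p-2)}$.

(ii) Uniformly in $m$, the events $\{Z_0\in K_m\}$ and $\{|Z_0|^2\le2\log m\}$ differ by a set of probability $o(1)$. In particular, $\Pi_0(m)=G_0(m)+o(1)$.

**Proof:** By (3), $P(Z_0\in K_m\mid Z_0)\le m\bar\Phi(|Z_0|)$.

(i) Use $\bar\Phi(s)\le e^{-s^2/2}/(s\sqrt{2\pi})$ together with
$$E\big[|Z_0|^{-1}e^{-|Z_0|^2/2}\big]=2^{(1-p)/2}E|Z_0|^{-1}\le2^{(1-p)/2}(p-2)^{-1/2}.$$

(ii) By (2), $|Z_0|^2$ falls in any given interval of length $O(\log p)$ with probability $o(1)$. If $|Z_0|^2\ge2\log m+2\log p$, the conditional probability above is at most $1/p$. It remains to show that $P(Z_0\notin K_m,\ |Z_0|^2\le2\log m)\to0$.

For $e^{p/4}\le m\le e^p$, take $s^2=2\log m-10\log p$. Then $\bar\Phi(s)\ge cp^{9/2}/m\ge8\kappa$, so $K_m\supset B(s)$ whp, which suffices. For $m<e^{p/4}$, we have $F(2\log m)\to0$. For $m>e^p$, the hull $K_m$ contains $K_{\lfloor e^p\rfloor}$, which contains $Z_0$ whp. ■

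**Polytopes in a ball** The next lemma uses a covering argument in the style of Elekes (1986) and Bárány and Füredi (1988). Put
$$\delta_m=p\,m^{-2/p}\exp(-2p^{-1/3}),\qquad \varepsilon_p=F(p-p^{2/3})+\exp(-p^{2/3}/2).$$
By (2), $\varepsilon_p\to0$.

**Lemma 2.2** If $K$ is the hull of at most $m$ points lying in a ball of radius $\rho$ with any center, then $\mu(K)\le F(\rho^2-\delta_m)+\varepsilon_p$.

**Proof:** Let $a$ be the center, and let $x=\sum\lambda_jv_j$ be a convex combination of the points. Then
$$\sum\lambda_j|v_j-x|^2=\sum\lambda_j|v_j-a|^2-|x-a|^2\le\rho^2-|x-a|^2 .$$
Hence either $|x-a|^2\le\rho^2-\delta_m$, or $|x-v_j|^2\le\delta_m$ for some $j$.

The first set has measure at most $F(\rho^2-\delta_m)$, because among balls of a given radius the centered one has the largest $\mu$-measure. Each of the other balls has volume at most $(2\pi e\delta_m/p)^{p/2}$. Outside the set $\{|x|^2\le p-p^{2/3}\}$, the density of $\mu$ is at most $(2\pi e)^{-p/2}\exp(p^{2/3}/2)$. So the union of these balls has measure at most
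$$F(p-p^{2/3})+m(\delta_m/p)^{p/2}\exp(p^{2/3}/2)=\varepsilon_p .\qquad\blacksquare$$

## 3 Coverage probability of the trimmed hull

### 3.1 Projection depth

Put $\rho(t)=\big(p+(z+t)\sqrt{2p}\big)^{1/2}$, so that $\mu(B(\rho(t)))\to\Phi(z+t)$. Let $L_m$ be the set of all $x\in\mathbb R^p$ that are at least as deep as the least deep retained point. We first show that, with enough replicates, trimming by depth is nearly trimming by norm.

**Lemma 3.1** Suppose that the depth is PD and $m/(p^2\log p)\to\infty$, or that it is HD and $m\ge e^{0.51p}$. Fix $\eta>0$. Then whp every $Z_j$ in $B(\rho(-\eta))$ is retained, and
$$B(\rho(-\eta))\subset L_m\subset B(\rho(\eta)).$$

**Proof:** Fix $t<t'$. We claim that whp every point of $B(\rho(t))$ is strictly deeper than every point outside $B(\rho(t'))$. Work on the event of Lemma 2.1 with $B=\mathbb R^p$.

For PD, the empirical distribution function of every projection is within $2\sqrt\kappa$ of $\Phi$. Uniformly over directions, the median is therefore within a constant multiple of $\sqrt\kappa$ of $0$. The same holds for the MAD and $q=\Phi^{-1}(3/4)$. Thus, for an absolute constant $C$ and all $x$,
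$$\big|\,q\,O(x)-|x|\,\big|\le C\sqrt\kappa\,(1+|x|).$$
The claim follows because $\kappa p\to0$, while $\rho(t')-\rho(t)\to(t'-t)/\sqrt2$.

For HD, we have $\bar\Phi(\rho(t'))=e^{-p/2+O(\sqrt p)}$, so $\kappa=o(\bar\Phi(\rho(t')))$. Points of $B(\rho(t))$ then have depth at least $(1-o(1))m\bar\Phi(\rho(t))$. Points outside $B(\rho(t'))$ have depth at most $(1+o(1))m\bar\Phi(\rho(t'))$. The claim follows because $\bar\Phi(\rho(t'))/\bar\Phi(\rho(t))\to0$.

By the law of large numbers, whp more than $m-\lfloor\gamma m\rfloor$ of the $Z_j$ lie in $B(\rho(\eta/2))$. The claim with $(t,t')=(\eta/2,\eta)$ gives $L_m\subset B(\rho(\eta))$. Likewise, whp more than $\gamma m$ of the $Z_j$ lie outside $B(\rho(-\eta/2))$, so one of these is retained. The claim with $(t,t')=(-\eta,-\eta/2)$ shows that every point of $B(\rho(-\eta))$ is strictly deeper than that one. This gives the remaining assertions. ■

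**Theorem 3.1** As $p\to\infty$,

(i) $\Pi_P(m)=G(m)+o(1)$, uniformly over $m\ge2p$;

(ii) $\Pi_H(m)=G(m)+o(1)$, uniformly over $m\ge e^{0.51p}$.

**Proof:** If $m\le e^{p/4}$, then $G(m)\to0$, and $\Pi_P(m)\le\Pi_0(m)\to0$ by Theorem 2.2. In all other cases Lemma 3.1 applies. Along a subsequence, assume that $\sqrt{p/2}\,m^{-2/p}\to\tau\in[0,\infty]$. We must show that $E\mu(T_m)\to\Phi(z-\tau)$.

*Upper bound.* Whp, $T_m$ is the hull of at most $m$ points of $B(\rho(\eta))$. Since $\delta_m/\sqrt{2p}\to\tau$, Lemma 2.2 and (2) give $\limsup E\mu(T_m)\le\Phi(z+\eta-\tau)$. Let $\eta\downarrow0$.

*Lower bound.* We may assume $\tau<\infty$. Fix $\tau<\tau_1<\tau_2$. For large $p$,
$$m\ge m_1:=\big(\sqrt{p/2}/\tau_1\big)^{p/2},\qquad\text{and hence}\qquad \kappa\le C_0\,p\log m_1/m_1 .$$
Put $\rho=\rho(-\eta)$ and $s=\rho(-\eta-\tau_2)$, and let $b=\rho^2-s^2=\tau_2\sqrt{2p}$.

The cap $\{x_1\ge s\}\cap B(\rho)$ contains a cone with base radius $\sqrt b$ and height $\rho-s\to\tau_2/\sqrt2$. By Stirling's formula, this cone has volume $(2\pi eb/p)^{p/2}e^{O(\log p)}$. On $B(\rho)$, the density of $\mu$ is at least $(2\pi e)^{-p/2}e^{-O(\sqrt p)}$. So the cap has measure at least
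$$(b/p)^{p/2}e^{-O(\sqrt p)}=m_1^{-1}(\tau_2/\tau_1)^{p/2}e^{-O(\sqrt p)}\ge8\kappa$$
for large $p$.

Whp all $Z_j$ in $B(\rho)$ are retained, so Lemma 2.1(ii) gives $T_m\supset B(s)$ whp. Hence $\liminf E\mu(T_m)\ge\Phi(z-\eta-\tau_2)$. Let $\eta\downarrow0$ and $\tau_2\downarrow\tau$. ■

### 3.2 Halfspace depth

A sample point has halfspace depth $1$ if it is a vertex of $K_m$, and depth at least $2$ otherwise. The vertices are therefore trimmed first, and what matters is whether their number $V_m$ exceeds $\gamma m$. By exchangeability (Efron (1965)),
$$EV_m=m\big(1-\Pi_0(m-1)\big).\tag{4}$$
This suggests the critical value
$$m_*=\min\{m:\Pi_0(m)\ge1-\gamma\}.$$
By Theorem 2.2, $\log m_*=p/2+z\sqrt{p/2}+o(\sqrt p)$.

We need two facts: the mean of $V_m/m$ crosses $\gamma$ at a polynomial speed, and its fluctuations are exponentially small. The first rests on a pivotal-point identity in the spirit of Russo (1981). The second uses the Efron–Stein inequality, which Reitzner (2003) applied to random polytopes.

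**Lemma 3.2** For large $p$ and $m_*/2\le m\le2m_*$,
$$\Pi_0(m)-\Pi_0(m-1)\ge \frac{c}{m\sqrt p}.$$

**Proof:** Let $A=\{Z_0\in K_m\}$ and $A'=\{Z_0\in K_{m-1}\}$, so that $A'\subset A$. The event $A$ is invariant under a common dilation of $Z_0,\dots,Z_m$, so it is independent of $\sum_{j=0}^m|Z_j|^2$. The event $A'$ is independent of $Z_m$. Using these two facts and exchangeability,
$$E\big[1_A(p-|Z_0|^2)\big]=mE\big[1_A(|Z_m|^2-p)\big]=mE\big[1_{A\setminus A'}(|Z_m|^2-p)\big].$$
Split the last expectation according to whether $|Z_m|^2\le9p$. By (2) and the Cauchy–Schwarz inequality, the right side is at most
$$8pm\,P(A\setminus A')+m(p+1)e^{-p}=8pm\,P(A\setminus A')+o(1).$$

For the left side, put $\xi=(|Z_0|^2-p)/\sqrt{2p}$. This variable has variance one and is asymptotically standard normal. By Theorem 2.2(ii), $A$ differs from $\{\xi\le z\}$ by a set of probability $o(1)$. So the left side equals
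$$-\sqrt{2p}\,E[\xi1_A]=\sqrt{2p}\,\big(\Phi'(z)+o(1)\big).$$
Comparing the two sides proves the lemma. ■

**Lemma 3.3** For large $p$ and $e^{0.49p}\le m\le e^{0.51p}$, we have $\mathrm{Var}(V_m/m)\le e^{-cp}$.

**Proof:** For $i\le k$, let $K_k^{(i)}$ be the hull of $Z_1,\dots,Z_k$ with $Z_i$ deleted, and put $\Delta_i=\mu(K_k\setminus K_k^{(i)})$. By Carathéodory's theorem, a point of $K_k$ lies outside at most $p+1$ of the sets $K_k^{(i)}$. Hence
$$\sum_{i\le k}\Delta_i\le p+1,\qquad \Pi_0(k)-\Pi_0(k-1)=E\Delta_k\le\frac{p+1}k.\tag{5}$$

Take $k=m-2$. The Efron–Stein inequality and (5) give
$$\mathrm{Var}\,\mu(K_k)\le E\sum_i\Delta_i^2\le(p+1)\,E\max_i\Delta_i .$$
Let $s^2=0.97p$. Then $\bar\Phi(s)=e^{-0.485p+O(\log p)}$, which exceeds $8\kappa$ for samples of size $k$. By Lemma 2.1(ii) and (2), outside an event of probability $e^{-cp}$, every $K_k^{(i)}$ contains $B(s)$ and every $|Z_i|\le3\sqrt p$.

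Assume that these two properties hold, and let $x\in K_k\setminus K_k^{(i)}$ satisfy $|x|^2\le1.01p$. Separating $x$ from $K_k^{(i)}$ gives a unit vector $u$ with $u'Z_i\ge u'x\ge s$. Then $|x-su|^2\le|x|^2-s^2\le0.04p$, and so
$$Z_i'x\ge s\,u'Z_i-|Z_i|\,|x-su|\ge0.97p-0.6p=0.37p .$$
Thus $\Delta_i\le1-F(1.01p)+\bar\Phi(0.12\sqrt p)$ for every $i$. It follows that $\mathrm{Var}\,\mu(K_{m-2})\le e^{-c'p}$.

Finally, let $J_i$ indicate that $Z_i$ is not a vertex of $K_m$. For $i=1,2$, let $J_i'$ indicate that $Z_i\in\mathrm{conv}\{Z_3,\dots,Z_m\}$. Then $\mathrm{Cov}(J_1',J_2')=\mathrm{Var}\,\mu(K_{m-2})$, and (5) gives $P(J_i\ne J_i')\le(p+1)/(m-1)$. Therefore
$$\mathrm{Var}(V_m/m)\le\frac1m+|\mathrm{Cov}(J_1,J_2)|\le\frac1m+e^{-c'p}+\frac{4(p+1)}{m-1}.\qquad\blacksquare$$

**Theorem 3.2** As $p\to\infty$,

(i) $\Pi_H(m)=G_0(m)+o(1)$, uniformly over $2p\le m\le(1-1/p)m_*$;

(ii) $\Pi_H(m)=G(m)+o(1)$, uniformly over $m\ge(1+1/p)m_*$.

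In particular,
$$\Pi_H\big(\lfloor(1-1/p)m_*\rfloor\big)\to1-\gamma,\qquad \Pi_H\big(\lceil(1+1/p)m_*\rceil\big)\to0 .$$

**Proof:** (i) If $m\le e^{0.49p}$, then $\Pi_H(m)\le\Pi_0(m)=G_0(m)+o(1)\to0$.

Otherwise, sum the increments in Lemma 3.2 from $(1-1/p)m_*$ to $m_*-1$. Since $\Pi_0$ is nondecreasing, this gives $\Pi_0(m-1)\le1-\gamma-c'p^{-3/2}$. By (4), Lemma 3.3 and Chebyshev's inequality, $V_m\ge(\gamma+p^{-2})m$ whp.

Put $k=\lfloor m/p^2\rfloor$. On this event at least $\gamma m$ vertices have index greater than $k$, so none of $Z_1,\dots,Z_k$ is trimmed. Thus $K_k\subset T_m\subset K_m$ whp. Since $\log(m/k)=O(\log p)$, Theorem 2.2 shows that both $\Pi_0(k)$ and $\Pi_0(m)$ equal $G_0(m)+o(1)$.

(ii) By Theorem 3.1(ii), we may assume $m\le e^{0.51p}$. Then $G(m)\to0$, and we must show that $\Pi_H(m)\to0$.

Lemma 3.2 now gives $\Pi_0(m-1)\ge1-\gamma+c'p^{-3/2}$. Hence $V_m\le\lfloor\gamma m\rfloor$ whp, in which case every vertex is trimmed. If $Z_0\in T_m$ on this event, two applications of (3) give indices $i\ne j$ with
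$$Z_i'Z_0\ge|Z_0|^2\qquad\text{and}\qquad Z_j'Z_i\ge|Z_i|^2 .$$
Here $Z_i$ is a retained point, and $j$ exists because $Z_i$ lies in the hull of the other points. Given $Z_0=su$ with $|u|=1$, the probability that such a pair exists is at most
$$m^2E\big[1\{u'Z_1\ge s\}\,e^{-|Z_1|^2/2}\big]=m^2\,2^{-p/2}\,\bar\Phi(\sqrt2\,s)\le m^2\,2^{-p/2}e^{-s^2}.$$
Whp $s^2\ge0.99p$, and the bound is then at most $e^{0.03p}2^{-p/2}\to0$. ■

**Corollary 3.1** Fix $\gamma'\in(\gamma,1)$ and put $z'=\Phi^{-1}(1-\gamma')$. For either depth, let $M$ be the least integer such that $P(Z_0\in T_m)\ge1-\gamma'$ for all $m\ge M$. Then
$$M=\left(\frac{(1+o(1))\sqrt{p/2}}{z-z'}\right)^{p/2}.$$

**Proof:** The function $G$ is increasing, and it equals $1-\gamma'$ when $\sqrt{p/2}\,m^{-2/p}=z-z'$. This value of $m$ is far above $m_*$, so the uniform approximations of Theorems 3.1(i) and 3.2(ii) apply. ■

**Remark 3.1** The collapse has a simple explanation. A typical target $Z_0$ has norm about $\sqrt p$. The replicates lying beyond it, in the sense of (3), typically have norm about $\sqrt{2p}$. These rare points are what make the hull cover. Just below $m_*$, ties let a polynomially small share of them survive, and that is enough. Just above $m_*$, they are removed. The peak at $m_*$ is thus a product of ties and offers no practical way out. ■

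## 4 Inference procedures

Can a different estimator, depth or resampling scheme improve on $G(m)$? The next bound holds at every sample size and does not assume (A).

Let the design matrix $\mathbf X$ be fixed with rank $p$, and let $Y\sim\mathcal N(\mathbf X\beta_0,\sigma^2I_n)$. Let $\mathcal C(Y,U)$ be the convex hull of at most $m$ points, where $U$ is auxiliary randomness independent of $Y$. Assume regression equivariance:
$$\mathcal C(Y+\mathbf Xb,U)=\mathcal C(Y,U)+b\qquad\text{for all } b\in\mathbb R^p.$$
This covers the region of Z22 whenever the LST is computed on each resample by a regression equivariant rule, exact or approximate.

Measure the size of the region by
$$r(\mathcal C)=\min_a\max_{\beta\in\mathcal C}\ |\mathbf X(\beta-a)|/\sigma .$$
The LS confidence ellipsoid of level $1-\gamma$, with $\sigma$ known, has size $r_\gamma$, where $F(r_\gamma^2)=1-\gamma$.

**Theorem 4.1** The following hold uniformly over $n$, $\mathbf X$ and all such regions $\mathcal C$.

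(i) For every $\rho>0$,
$$P\big(\beta_0\in\mathcal C,\ r(\mathcal C)\le\rho\big)\le F(\rho^2-\delta_m)+\varepsilon_p .$$
For $\rho=r_\gamma$, the right side is $G(m)+o(1)$ uniformly in $m$, and some region attains this value up to $o(1)$.

(ii) If $p,m\to\infty$ and $\rho^2=(1-\epsilon)p/(1-m^{-2/p})$ for a fixed $\epsilon\in(0,1)$, then the same probability tends to zero.

**Proof:** Let $S=(\mathbf X'\mathbf X)^{1/2}/\sigma$. By equivariance, $K=S(\mathcal C-\hat\beta_{ls})$ depends only on $U$ and the LS residuals. So $K$ is independent of $Z=S(\beta_0-\hat\beta_{ls})\sim\mu$. Moreover, $\beta_0\in\mathcal C$ if and only if $Z\in K$, and $r(\mathcal C)$ is the circumradius of $K$. It therefore suffices to bound $\mu(K)$ for a fixed hull $K$ of at most $m$ points $v_j$ in a ball with center $a$ and radius $\rho$.

(i) The bound is Lemma 2.2, and its value at $r_\gamma$ follows from (2). To attain it, take the hull of those points $\hat\beta_{ls}+S^{-1}Z_j$, $j\le m$, for which $|Z_j|\le r_\gamma$. The lower bound in the proof of Theorem 3.1 applies to this hull unchanged.

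(ii) This is a cap estimate of the kind used by Bárány and Füredi (1988) and Carl and Pajor (1988). Put $t^2=1-m^{-2/p}$. Then $pt^2\to\infty$, so $\rho=o(p)$.

If $|a|>\rho+\sqrt p$, then $\mu(K)\le\bar\Phi(\sqrt p)$. Otherwise $|a|=o(p)$, and $\theta=Z/|Z|$ satisfies $\theta'a=o_P(\sqrt p)$. The event $Z\in K$ implies $|Z|\le\theta'a+\max_j\theta'(v_j-a)$. Outside an event of probability $o(1)$, it therefore implies
$$\max_j\theta'(v_j-a)\ge\sqrt{(1-\epsilon/2)p}=\lambda t\rho,\qquad\text{where }\ \lambda^2=\frac{1-\epsilon/2}{1-\epsilon}>1 .$$
For a unit vector $u$ and $h\ge0$, the spherical cap bound gives $P(u'\theta\ge h)\le(1-h^2)_+^{(p-1)/2}$. Also $(1-\lambda^2t^2)_+\le(1-t^2)^{\lambda^2}$. So the displayed event has probability at most $m^{1-\lambda^2(p-1)/p}$, which tends to zero. ■

**Remark 4.1** By (i), the bootstrap replicates are not badly placed: no equivariant choice of $m$ vertices does asymptotically better within the size of the LS ellipsoid. By (ii), if $m\to\infty$ and $\log m=o(p)$, an equivariant hull can cover only by being larger than that ellipsoid by a factor of about $\sqrt{p/(2\log m)}$ or more. ■

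**A remedy** The loss comes from taking the hull. Report instead the set of all $\beta$ whose projection depth is at least that of the least deep retained replicate.

**Theorem 4.2** Under (A), the coverage of this set tends to $E\mu(L_m)$ as $n\to\infty$. If $p\to\infty$ and $m/(p^2\log p)\to\infty$, then $E\mu(L_m)\to1-\gamma$.

**Proof:** The proof of Theorem 2.1 applies to this region. The second statement follows from Lemma 3.1 on letting $\eta\downarrow0$. ■

## 5 Concluding remarks

Even when asymptotic normality and bootstrap consistency are granted, the trimmed hull of Z22 stays near its nominal level only from $p^{p/4+o(p)}$ replicates onwards. With halfspace depth, its coverage reaches that level once before, at $m_*$, and then collapses. Replacing the hull by a level set of projection depth reduces the requirement to a polynomial in $p$.

Three questions are left open. We have not described the coverage within relative distance $1/p$ of $m_*$. The results that use (A) let $n\to\infty$ before $p$, and we have not determined how fast $p$ may grow with $n$. Finally, we do not know for which non-normal limit laws the collapse persists.
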